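\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\mc}{mc}
\DeclareMathOperator{\srk}{srk}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{Below One Half: Sharp Margins and Smaller Dimensions\\ for Embeddings in Halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An embedding of a concept class in Euclidean halfspaces is judged by its margin and its dimension. We determine the optimal margin of a uniformly random class of $N$ concepts on $N$ instances. It is $(1.182\ldots+o(1))/\sqrt N$, where the constant is given by one scalar equation; the spectral upper bound is $2/\sqrt N$. We also show that the 1985 bound $(1/2+o(1))N$ of Alon, Frankl and R\"odl on the dimension, or sign rank, is not tight. A random class embeds in dimension $0.248N$, and for large $N$ every class embeds in dimension $(1/2-c)N$, with $c>0$ an absolute constant. The results on random classes come from a construction of matrices whose entries and singular values both follow prescribed laws.
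\end{abstract}

\section{Introduction}

Kernel methods and matrix factorization models represent a classification problem by inner products: instances become points, concepts become halfspaces, and labels become signs. The usual generalization guarantees for such a representation require a large margin or a small dimension \cite{BES,SRJ}. It is therefore natural to ask what margin and what dimension the best representation achieves.

A class of $N$ concepts on $N$ instances is a matrix $A\in\{\pm1\}^{N\times N}$. An \emph{embedding} of $A$ consists of unit vectors $u_i,v_j\in\R^r$ such that
\begin{equation}\label{eq:embed}
A_{ij}\ip{u_i}{v_j}>0\qquad\text{for all }i,j .
\end{equation}
The smallest possible $r$ is the \emph{sign rank} $\srk(A)$. The margin of an embedding is the smallest of the numbers in \eqref{eq:embed}. The \emph{margin complexity} $\mc(A)$ is the reciprocal of the largest margin attainable in any dimension.

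The orders of magnitude are classical. For uniformly random $A$, Forster's inequality \cite{Forster} and the trivial embedding give $(1/2-o(1))\sqrt N\le\mc(A)\le\sqrt N$; see also \cite{BES,LMSS}. The problem of estimating the largest sign rank was raised by Paturi and Simon \cite{PS}, and Alon, Frankl and R\"odl \cite{AFR} proved that for large $N$
\begin{equation}\label{eq:afr}
N/32\le\max_A\srk(A)\le(1/2+o(1))N .
\end{equation}
To our knowledge, the constant in the margin of a random class has remained undetermined, and the constant $1/2$ in \eqref{eq:afr} has not been improved, even for random $A$.

\paragraph{Our contributions.} We answer three questions.
\begin{enumerate}
\item Optimal margin: what is the best margin of a random class? We prove that $\mc(A)/\sqrt N$ converges to an explicit constant $c_*\approx0.8458$ (Theorem~\ref{thm:margin}).
\item Typical dimension: does a random class need $N/2$ dimensions? Fewer than $N/4$ suffice (Theorem~\ref{thm:random}).
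\item Worst case: does any class need $(1/2-o(1))N$ dimensions? None does (Theorem~\ref{thm:all}).
\end{enumerate}
In all three results, every one of the $N^2$ labels is reproduced exactly.

\paragraph{Further related work.}
{\bf Optimal margins} of structured classes were studied in \cite{FSSS}. The relations between margin, factorization norms and discrepancy were developed in \cite{LMSS,LS}. For {\bf sign rank} and its relation to VC dimension, see \cite{AMY}. The upper bound in \eqref{eq:afr} comes from counting sign changes along rows. The same constant is obtained by placing the instances at random and using Cover's theorem \cite{Cover}.

The closest work in technique concerns {\bf sharp constants for random semidefinite programs}. Potechin and Xu \cite{PX} determined the Lov\'asz theta function of $G(n,1/2)$, and the ellipsoid fitting threshold was established in \cite{CPTX,KS,MW}. The papers \cite{PX,CPTX} construct solutions iteratively and identify Chebyshev polynomials of graph matrices with concatenations of graphs. Our Lemma~\ref{lem:glue}(b) is a version of that identity. Their non-spectral constraints are affine, whereas ours are inequalities, so our iteration is nonlinear on both sides. We also need no operator norm bounds for graph matrices.

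From the theory of {\bf message passing} we take the subtraction of the linear part of each update \cite{MaPing}, and the correspondence between Hermite polynomials and diagrams \cite{JP}, of which Lemma~\ref{lem:glue}(a) is a two-terminal version. The role of singular value soft thresholding is familiar from matrix recovery \cite{DGM}.

\section{Setting and notations}\label{sec:setting}

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The entrywise product is $\circ$, and $x_\pm=\max(\pm x,0)$. The variables $z,\omega$ are independent standard normals, with density $\phi$ and distribution function $\Phi$. The semicircle law on $[-2,2]$ is $\mu$. ``With high probability'' means with probability tending to one as $N\to\infty$.

The norm $\gamma_2(M)$ is the minimum of $\max_i|u_i|\max_j|v_j|$ over all factorizations $M_{ij}=\ip{u_i}{v_j}$. As in \cite{LMSS},
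\begin{equation}\label{eq:mc}
\mc(A)=\min\{\gamma_2(M):\ A_{ij}M_{ij}\ge1\text{ for all }i,j\}.
\end{equation}
Directly from the definition, $\gamma_2(M)$ is at most the largest Euclidean norm of a row of $M$, and likewise of a column, and $\|M\|_*\le N\gamma_2(M)$. Grothendieck's inequality \cite{Pisier} states that, for an absolute constant $K_G$,
\begin{equation}\label{eq:groth}
|\ip BM|\le K_G\,\gamma_2(M)\max_{u,v\in\{\pm1\}^N}u^TBv .
\end{equation}

For $Y=\sum_k\sigma_kp_kq_k^T$ in singular value form and an odd function $\eta$, put
\[
\eta[Y]=\sqrt N\sum_k\eta(\sigma_k/\sqrt N)\,p_kq_k^T,
\qquad
\hat Y=\frac1{\sqrt N}\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix}.
\]
Thus $\eta[Y]$ is the upper right block of $\sqrt N\eta(\hat Y)$. Recall that a Lipschitz function applied spectrally to symmetric matrices is Lipschitz in Frobenius norm, with the same constant.

\section{Main theorem}

\begin{thm}[Optimal margin of a random class]\label{thm:margin}
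For $\theta\in(0,2)$ let $\zeta(x)=\max(-\theta,\min(x,\theta))$, and define
\begin{gather*}
a=\int x\zeta(x)\,d\mu,\qquad b=1-a,\qquad t=\Phi^{-1}(b),\\
U=\E\max(z,t)^2-a^2,\qquad V=\int\zeta^2\,d\mu-a^2 .
\end{gather*}
The equation
\begin{equation}\label{eq:main}
UV=a^2b^2
\end{equation}
has a solution $\theta$ with $t>0$. For any such solution, and $A$ uniform in $\{\pm1\}^{N\times N}$,
\begin{equation}\label{eq:cstar}
\frac{\mc(A)}{\sqrt N}\longrightarrow c_*:=\frac{a(ab-V)}{t\,\theta\sqrt V}\qquad\text{in probability.}
\end{equation}
\end{thm}

\noindent\textit{Sketch of the proof.} The full proof is in Appendix~\ref{app:margin}. We build two spaces of random matrices that depend on $A$. In the first, the entries are asymptotically Gaussian and independent of the corresponding entry of $A$. In the second, $\hat Y$ has asymptotically semicircular spectrum. An entrywise function, with its linear part removed, maps the first space to the second. A spectral function, with its linear part removed, maps the second back to the first. When the composition is a contraction, its fixed point gives a single matrix whose entries and singular values are both known.

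For \eqref{eq:mc}, this produces a primal and a dual solution with the same value $c_*$. Both are feasible only up to a small Frobenius error. The primal error is easily removed. The dual error could be concentrated in a few directions. We exclude this by writing $A$ as the sign of a Gaussian matrix and replacing the dual solution by one whose residual is a Lipschitz function of that matrix. Gaussian concentration and \eqref{eq:groth} then control the residual. \hfill$\square$

\paragraph{Comparison with spectral bounds.}
Numerically, \eqref{eq:main} is solved by $\theta\approx0.0695$, $t\approx1.564$. This gives $c_*\approx0.8458$ and an optimal margin of about $1.182/\sqrt N$. Forster's bound on the margin is $\|A\|/N=(2+o(1))/\sqrt N$. In the other direction, the choice $M=A$ in \eqref{eq:mc} costs at least $\|A\|_*/N=(8/(3\pi)+o(1))\sqrt N$, and $8/(3\pi)\approx0.8488$. Fitting the signs is therefore cheaper than fitting the values $\pm1$, although only slightly.

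\section{Main results on the dimension}

\paragraph{Random classes.}
The construction behind Theorem~\ref{thm:margin} does not require the spectral function to come from a convex penalty. We may take one that vanishes on three quarters of the spectrum.

\begin{thm}[Sign rank of a random class]\label{thm:random}
For $A$ uniform in $\{\pm1\}^{N\times N}$, with high probability
\[
\srk(A)\le(\rho+o(1))N,\qquad
\rho=\frac1\pi\Big(\arccos\Big(-\frac3{16}\Big)-\frac{\sqrt{247}}{16}\Big)=0.2473\ldots
\]
\end{thm}

The proof, in Appendix~\ref{app:random}, shrinks the normalized singular values by $\sigma\mapsto\sqrt{(\sigma^2-13/8)_+}$. Matrices of rank $\rho N$ have $(2\rho-\rho^2)N^2<0.434N^2$ free parameters. They therefore store more than $2.3$ random labels per parameter, compared with $2$ for a linear classifier \cite{Cover}.

\paragraph{Arbitrary classes.}
For a fixed matrix, all the randomness must come from the embedding.

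\begin{thm}[Sign rank of every class]\label{thm:all}
There are absolute constants $c>0$ and $N_0$ such that $\srk(A)\le(1/2-c)N$ for all $N\ge N_0$ and all $A\in\{\pm1\}^{N\times N}$.
\end{thm}

The proof is in Appendix~\ref{app:all}. We place the instances in $\R^N$ and restrict the classifiers to a random subspace. If the instances are orthonormal, each costs half a dimension. We instead choose a small fraction of them by a two-step random walk, whose second step is orthogonal to the concepts that the first step served badly. This freezing of constraints is in the spirit of Lovett and Meka \cite{LM}. It skews the margins of these instances toward positive values for every concept, and lowers their cost below one half.

\section{Discussion and limitations}

Theorem~\ref{thm:margin} determines the optimal margin of a random square class to leading order. Theorems~\ref{thm:random} and~\ref{thm:all} show that the upper bound in \eqref{eq:afr} is not tight, but they do not identify the correct constant for the sign rank. The number $\rho$ was chosen for ease of verification, and the constant $c$ produced by our proof is small. We treat only square matrices and give no rate of convergence. It remains open whether the largest sign rank is asymptotic to that of a random matrix.

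\newpage
\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{thm:margin}}\label{app:margin}

Let $\Omega$ be an $N\times N$ matrix of independent standard normals, and take $A=\sign(\Omega)$ entrywise. The proof has three parts.
\begin{enumerate}
\item Sections~\ref{app:pairs}--\ref{app:fixed} construct matrices with prescribed entries and spectrum.
\item Section~\ref{app:scalar} checks that the construction applies to the primal and the dual problem.
\item Sections~\ref{app:upper} and~\ref{app:lower} turn the approximate solutions into bounds on $\mc(A)$.
\end{enumerate}

\subsection{Matched pairs}\label{app:pairs}

An \emph{entrywise rule} is a function $F(\omega,z)$ that is continuous off $\{\omega=0\}$ and Lipschitz in $z$ uniformly in $\omega$, with $F(\cdot,0)$ bounded and $\E F=0$. Put
\[
F_1=\E[zF],\qquad U(F)=\E(F-F_1z)^2,\qquad U'(F)=\E(\partial_zF-F_1)^2 .
\]
A Lipschitz function $f$ gives the rule $F(\omega,z)=\sign(\omega)f(\sign(\omega)z)$. For this rule the three quantities can be computed with $f(z)$ in place of $F$.

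A \emph{spectral rule} is an odd Lipschitz function $\eta$. Let $P_k$ be the orthonormal polynomials of $\mu$, so that $P_0=1$, $P_1=x$ and $xP_k=P_{k+1}+P_{k-1}$. Put
\[
\eta_k=\int\eta P_k\,d\mu,\qquad V(\eta)=\sum_{k\ge2}\eta_k^2,\qquad V'(\eta)=\sum_{k\ge2}k\eta_k^2 .
\]
Write $\eta^{[1]}(x,y)=(\eta(x)-\eta(y))/(x-y)$. The recursion gives $P_k^{[1]}=\sum_{i+j=k-1}P_i(x)P_j(y)$. Hence the coefficient of $P_i(x)P_j(y)$ in $\eta^{[1]}$ is $\eta_{i+j+1}$. This holds for polynomials, and extends to Lipschitz $\eta$ by approximation with Bernstein polynomials. Consequently
\begin{equation}\label{eq:energy}
\iint\eta^{[1]}\,d\mu\,d\mu=\eta_1,\qquad
\iint(\eta^{[1]})^2\,d\mu\,d\mu=\eta_1^2+V'(\eta).
\end{equation}

The pair $(F,\eta)$ is \emph{matched} if $F_1,\eta_1>0$ and
\begin{equation}\label{eq:matched}
U(F)V(\eta)=F_1^2\eta_1^2,\qquad U'(F)V'(\eta)<F_1^2\eta_1^2 .
\end{equation}

\begin{prop}\label{prop:fixed}
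Let $(F,\eta)$ be matched and $\lambda=F_1/\sqrt{V(\eta)}$. There are $N\times N$ matrices $Y,Z$, functions of $\Omega$, with the following properties, where $F$ and $h$ act entrywise.
\begin{enumerate}
\item[(i)] $\E\|F(\Omega,Z)-\lambda\eta[Y]\|_F^2=o(N^2)$.
\item[(ii)] $N^{-2}\E\ip{h(\Omega)}{F(\Omega,Z)}\to\E[h(\omega)F(\omega,z)]$ for every bounded continuous $h$.
\item[(iii)] $\sum_{i\le2N}\E\big(\psi(\hat Y)_{ii}-\int\psi\,d\mu\big)^2=o(N)$ for every even Lipschitz $\psi$.
\end{enumerate}
\end{prop}

\subsection{Products of diagrams}

A \emph{diagram} $G$ is a finite simple bipartite graph, with row vertices and column vertices, together with an ordered pair of terminals, which may coincide. Only terminals may be isolated. Each edge $e$ carries a bounded measurable function $h_e$ with $\E h_e(\omega)=0$. If $G$ has $|G|$ vertices, its matrix is
\[
[G]_{ij}=N^{1-|G|/2}\sum_\pi\ \prod_{e=\{r,c\}}h_e(\Omega_{\pi(r)\pi(c)}).
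\]
The sum is over maps $\pi$ from the vertices to $[N]$ that are injective on each side and send the terminals to $i$ and $j$. The one-vertex diagram has matrix $\sqrt NI$.

The product of two such monomials has mean zero unless they use the same entries of $\Omega$. So, for diagrams whose terminals lie on the same sides,
\begin{equation}\label{eq:inner}
N^{-2}\E\ip{[G]}{[G']}\longrightarrow\ip G{G'}:=\sum_\iota\prod_e\E[h_eh'_{\iota(e)}],
\end{equation}
where $\iota$ ranges over the isomorphisms $G\to G'$ that preserve sides and terminals.

The series composition $G\cdot G'$ identifies the second terminal of $G$ with the first terminal of $G'$. The parallel composition $G\parallel G'$ identifies both pairs of terminals. An empty series composition is the one-vertex diagram, and an empty parallel composition has two terminals and no edge. The diagram $G^T$ is $G$ with its terminals exchanged.

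A \emph{block} is a connected diagram with distinct terminals that stays connected when any one vertex is removed. A single edge is a block. A \emph{chain} is a series composition of at least two blocks. We use two immediate facts:
\begin{itemize}
\item A chain has no edge between its terminals, and its non-terminal vertices induce a connected graph.
\item A parallel composition of at least two chains, or of one edge and at least one chain, is a block.
\end{itemize}

A \emph{bounded combination} is a finite linear combination of matrices of fixed diagrams, with deterministic coefficients $O(1)$. We write $X\approx X'$ if $\sqrt N(X-X')$ is a bounded combination. By \eqref{eq:inner}, this implies $\E\|X-X'\|_F^2=O(N)$.

\begin{lem}\label{lem:glue}
(a) Let $C$ be a chain and $G$ a diagram, both from a row terminal to a column terminal. Then $[C]\circ[G]$ is a bounded combination. If $G=C_1\parallel\dots\parallel C_k$ with each $C_l$ a chain, and $G_l$ is obtained by omitting $C_l$, then
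\[
[C]\circ[G]\approx[C\parallel G]+\sum_{l\le k}\ip C{C_l}[G_l].
\]
(b) Let $C$ be a block and $G$ a diagram such that $C\cdot G$ is defined. Then $N^{-1/2}[C][G]$ is a bounded combination. If $G=C_1\cdots C_k$ is a series composition of $k\ge1$ blocks, then
\[
N^{-1/2}[C][G]\approx[C\cdot G]+\ip{C^T}{C_1}[C_2\cdots C_k].
\]
\end{lem}

\begin{proof}
Expand the product, and group the terms according to which vertices of $C$ and $G$ on the same side receive equal labels. Suppose that $p$ pairs are identified, beyond those identified by the composition itself. On each doubled edge write $hh'=\E[hh']+(hh'-\E[hh'])$. The edge is thereby either deleted, at a factor $\E[hh']$, or kept with a new centered function.

Call a vertex \emph{shared} if it belongs to both graphs. Call it \emph{dead} if it is not a terminal of the product and has lost all its edges. Dead vertices, and all their neighbours in $C$ and in $G$, are shared. If $q$ vertices are dead, summing over their labels gives a factor $N^q(1+O(1/N))$. The remaining diagram has $p+q$ fewer vertices than the composition. Its coefficient is therefore
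\[
N^{(q-p)/2}(1+O(1/N))\prod_{\text{deleted edges}}\E[hh'] .
\]
The case $p=0$ gives the composition. It remains to show that $q\le p$ and to identify the terms with $q=p\ge1$.

(a) There are $p$ shared non-terminal vertices, so $q\le p$. If $q=p\ge1$, all of them are dead. By connectivity they comprise all the non-terminal vertices of $C$ and, when $G$ is as stated, exactly those of one $C_l$. All edges of $C$ and $C_l$ are deleted, so the identification is an isomorphism $C\to C_l$. Summing over isomorphisms gives $\ip C{C_l}[G_l]$.

(b) Let $u,s$ be the terminals of $C$. There are $p+1$ shared vertices, including $s$. If all were dead, connectivity would make every vertex of $C$ dead, including the terminal $u$. Hence $q\le p$.

Suppose that $q=p\ge1$, and let $x$ be the only shared vertex that is not dead. The graph $C-x$ is connected and contains a dead vertex, so all its vertices are dead. Thus $x=u$, and $C$ is identified with a subgraph of $G$ that contains $s$ and meets the rest of $G$ only at $x$. When $G$ is as stated, this subgraph must be $C_1$. The second terminal of $C_1$ is either a terminal of the product or has an edge outside $C_1$. It is therefore not dead, and equals $x$. These terms sum to $\ip{C^T}{C_1}[C_2\cdots C_k]$.
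\end{proof}

\subsection{Proof of Proposition \ref{prop:fixed}}\label{app:fixed}

For sequences $X=(X_N)$ of matrices that are functions of $\Omega$, put
\[
\|X\|_2=\limsup_N N^{-1}(\E\|X_N\|_F^2)^{1/2}.
\]
The sequences with $\|X\|_2<\infty$, modulo null sequences, form a Banach space. Among diagrams from a row terminal to a column terminal, let $\mathcal B$ be the closed span of the blocks and $\mathcal C$ the closed span of the chains. By \eqref{eq:inner}, both are nonzero Hilbert spaces. We extend the two compositions multilinearly.

\paragraph{The entrywise map.}
Let $Z$ be a finite combination of chains with $\|Z\|_2=1$, and let $Z^{\parallel k}$ be its $k$-fold parallel composition. Lemma~\ref{lem:glue}(a) gives
\[
Z\circ Z^{\parallel k}\approx Z^{\parallel(k+1)}+kZ^{\parallel(k-1)},
\]
and shows that entrywise multiplication by $Z$ preserves $\approx$. This is the recursion of the monic Hermite polynomials, so $\mathrm{He}_k(Z)\approx Z^{\parallel k}$ entrywise.

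For $k\ge1$, the entry $Z^{\parallel k}_{ij}$ is centered and does not involve $\Omega_{ij}$. Hence $\E[h(\Omega_{ij})\mathrm{He}_k(Z_{ij})]\to0$ for bounded $h$. The law of $(\Omega_{ij},Z_{ij})$ does not depend on $(i,j)$, and by the method of moments it converges to that of $(\omega,z)$, with all moments.

Expand $F-F_1z=\sum_kh_k(\omega)\mathrm{He}_k(z)/\sqrt{k!}$. Each $h_k$ is bounded, and $\E h_0=\E h_1=0$. Splitting $h_k$ into its mean and its centered part shows that $h_k(\Omega)\circ Z^{\parallel k}$ is a combination of blocks. By the convergence just proved, the series evaluated at $(\Omega,Z)$ converges in $\|\cdot\|_2$. Therefore
\[
\mathsf S(Z)=\frac{F(\Omega,Z)-F_1Z}{\sqrt{U(F)}}
\]
is a unit vector of $\mathcal B$, and (ii) holds for $Z$.

Let $Z'$ be another such combination, and let $q$ be its inner product with $Z$. Applying the above to linear combinations of $Z$ and $Z'$ shows that their entries are asymptotically jointly Gaussian, with correlation $q$, and independent of $\Omega_{ij}$. Since $1-q^k\le k(1-q)$,
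\begin{equation}\label{eq:lipS}
\|\mathsf S(Z)-\mathsf S(Z')\|_2^2=\frac2{U(F)}\sum_k\E[h_k^2](1-q^k)\le\frac{U'(F)}{U(F)}\|Z-Z'\|_2^2 .
\end{equation}

\paragraph{The spectral map.}
Let $Y$ be a finite combination of blocks with $\|Y\|_2=1$. Let $Y^{(k)}$ be the series composition of $k$ alternating factors $Y,Y^T,Y,\dots$. For $k\ge1$, Lemma~\ref{lem:glue}(b) gives
\[
N^{-1/2}\,Y\,(Y^T)^{(k)}\approx Y^{(k+1)}+Y^{(k-1)},
\]
and shows that left multiplication by $N^{-1/2}Y$ preserves $\approx$. The same holds for $Y^T$. By induction, the two nonzero $N\times N$ submatrices of $\sqrt NP_k(\hat Y)$ are $\approx Y^{(k)}$ and $\approx(Y^T)^{(k)}$.

For even $k\ge2$, the matrices $Y^{(k)}$ and $(Y^T)^{(k)}$ have zero diagonal, by injectivity. For odd $k$, the diagonal of $P_k(\hat Y)$ is zero. Thus
\[
\sum_{i\le2N}\E\,P_k(\hat Y)_{ii}^2=O(1)\qquad(k\ge1).
\]
In particular, the expected spectral law of $\hat Y$ converges to $\mu$ with all moments. So for Lipschitz $\psi$ and any polynomial $P$,
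\[
(2N)^{-1}\E\|\psi(\hat Y)-P(\hat Y)\|_F^2\to\int(\psi-P)^2d\mu .
\]
These two displays prove (iii) for $Y$. They also give $\eta[Y]=\sum_{k\text{ odd}}\eta_kY^{(k)}$ in $\|\cdot\|_2$.

An isomorphism of chains maps blocks to blocks in order. So if $Y'$ is another such combination, with inner product $q$ with $Y$, then \eqref{eq:inner} gives $\ip{Y^{(k)}}{Y'^{(l)}}=\delta_{kl}q^k$. It follows that
\[
\mathsf T(Y)=\frac{\eta[Y]-\eta_1Y}{\sqrt{V(\eta)}}
\]
is a unit vector of $\mathcal C$, and that
\begin{equation}\label{eq:lipT}
\|\mathsf T(Y)-\mathsf T(Y')\|_2^2\le\frac{V'(\eta)}{V(\eta)}\|Y-Y'\|_2^2 .
\end{equation}

\paragraph{The fixed point.}
The functions $F,\eta,\psi$ act as Lipschitz maps in Frobenius norm. Hence the mapping properties of $\mathsf S$ and $\mathsf T$, the bounds \eqref{eq:lipS}--\eqref{eq:lipT}, and (ii)--(iii) extend to the whole unit spheres of $\mathcal C$ and $\mathcal B$. By \eqref{eq:matched}, $\mathsf T\mathsf S$ is a strict contraction of the unit sphere of $\mathcal C$. Let $Z$ be its fixed point and $Y=\mathsf S(Z)$. Modulo null sequences,
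\[
F(\Omega,Z)=F_1Z+\sqrt{U(F)}\,Y,\qquad\eta[Y]=\sqrt{V(\eta)}\,Z+\eta_1Y .
\]
The equality in \eqref{eq:matched} says that the first expression is $\lambda$ times the second. This is (i). \hfill$\square$

\subsection{The primal and dual pairs}\label{app:scalar}

We use the notation of Theorem~\ref{thm:margin}, and let $\eta(x)=x-\zeta(x)$ be soft thresholding. Then $\zeta_1=a$, $\eta_1=b$, and $\eta_k=-\zeta_k$ for $k\ge2$. Thus $V(\eta)=V(\zeta)=V$, and
\begin{equation}\label{eq:slack1}
\theta\int|\eta|\,d\mu=\int\eta\zeta\,d\mu=ab-V .
\end{equation}
The function $\eta^{[1]}$ takes values in $[0,1]$, and lies in $(0,1)$ on a set of positive measure. By \eqref{eq:energy},
\begin{equation}\label{eq:stab}
V'(\eta)=V'(\zeta)<b-b^2=ab .
\end{equation}

\paragraph{Existence of a solution.}
As $\theta$ goes from $0$ to $2$, $a$ increases continuously from $0$ to $1$. As $\theta\to0$, we have $V/a^2\to9\pi^2/64-1>0$ and $U\to\infty$, so $UV>a^2b^2$. When $a=1/2$, we have $t=0$ and $U=1/4$, while $V<1/4$ by \eqref{eq:slack1}. There $UV<a^2b^2$. So \eqref{eq:main} has a solution with $a<1/2$, that is, with $t>0$. Fix any such solution.

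\paragraph{The two pairs.}
Gaussian integration by parts gives $\max(z,t)=az+R_0(z)$, with $\E[zR_0]=0$ and $\E R_0^2=U$. Since $(z+t)_+=z+\max(-z,t)$, we also have $(z+t)_+=bz+R_0(-z)$. The derivative of each function is an indicator of variance $ab$. By \eqref{eq:main} and \eqref{eq:stab}, the following two pairs are matched:
\begin{align*}
\text{primal:}&\quad f(z)=\max(z,t)/t\ \text{ with }\eta, &\lambda&=a/(t\sqrt V);\\
\text{dual:}&\quad f(z)=(z+t)_+\ \text{ with }\zeta, &\lambda&=b/\sqrt V .
\end{align*}
Moreover $t\,\E(z+t)_+=\E[\max(-z,t)(z+t)_+]=U-ab$. Together with \eqref{eq:main} and \eqref{eq:slack1}, this gives
\begin{equation}\label{eq:values}
\frac a{t\sqrt V}\int|\eta|\,d\mu\;=\;c_*\;=\;\frac{\sqrt V}{b\,\theta}\,\E(z+t)_+ .
\end{equation}

\subsection{Upper bound}\label{app:upper}

Apply Proposition~\ref{prop:fixed} to the primal pair, and put $X=F(\Omega,Z)$ and $M=\lambda\eta[Y]$. Then $A_{ij}X_{ij}\ge1$ for all $i,j$. Factor $M_{ij}=\ip{u_i}{v_j}$ by giving each side the square roots of the singular values. The numbers $|u_i|^2$ and $|v_j|^2$ are the diagonal entries of $\lambda\sqrt N\,|\eta|(\hat Y)$.

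Fix $\varepsilon>0$. Discard the rows and columns for which this number exceeds $(c_*+\varepsilon)\sqrt N$. Also discard the rows in which $X-M$ has norm above $\varepsilon\sqrt N$. By (i), (iii), \eqref{eq:values} and Markov's inequality, only $o(N)$ rows and columns are discarded, with high probability.

Let $X'$ equal $X$ on the remaining submatrix and $A$ elsewhere. It is feasible in \eqref{eq:mc}. Write it as the sum of the restriction of $M$, the restriction of $X-M$, and two matrices with entries in $\{0,\pm1\}$, supported on $o(N)$ rows and $o(N)$ columns respectively. The bounds on $\gamma_2$ in Section~\ref{sec:setting} give
\[
\mc(A)\le\gamma_2(X')\le(c_*+2\varepsilon+o(1))\sqrt N .
\]

\subsection{Lower bound}\label{app:lower}

\paragraph{A smoothed dual solution.}
For $\delta,R>0$ let $s(\omega)=\max(-1,\min(\omega/\delta,1))$, and consider the entrywise rule
\[
F(\omega,z)=s(\omega)\min\big((\sign(\omega)z+t')_+,\,R\big).
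\]
As $\delta\to0$ and $R\to\infty$, the quantities $F_1,U(F),U'(F)$ converge to those of $f=(z+t')_+$, locally uniformly in $t'$. The limit of $1+U(F)/F_1^2$ is $\E(z+t')_+^2/\Phi(t')^2$. Its derivative in $t'$ is
\[
\frac{2t'}{\Phi(t')}\operatorname{Var}(z\mid z>-t'),
\]
which is positive at $t$. By the intermediate value theorem we can choose $t'\to t$ so that $(F,\zeta)$ satisfies the equality in \eqref{eq:matched}. The strict inequality persists by continuity.

Fix such $\delta,R,t'$ and apply Proposition~\ref{prop:fixed}. Put $W^0=\zeta[Y]/\theta$, $S=s(\Omega)$ and $R'=R/(\lambda\theta)$. Let $K$ be the box of matrices whose $(i,j)$ entry lies between $0$ and $R'S_{ij}$. Then
\begin{equation}\label{eq:W0}
\|W^0\|\le\sqrt N,\qquad\E\dist(W^0,K)^2=o(N^2),\qquad N^{-2}\E\ip S{W^0}\to c',
\end{equation}
where distances are in Frobenius norm and $c'=\E[sF]/(\lambda\theta)$. By \eqref{eq:values}, $c'$ can be made arbitrarily close to $c_*$.

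\paragraph{A dual solution with Lipschitz residual.}
Fix $L\ge1$ and $\beta\ge L^2$. Let $W$ be the minimizer of
\[
\tfrac12\|W-LS\|_F^2+\tfrac\beta2\dist(W,K)^2\qquad\text{over }\|W\|\le\sqrt N .
\]
Let $\Pi$ be the projection of $W$ on $K$, and $r=W-\Pi$. Comparing $W$ with $0$ and with $W^0$ gives
\begin{equation}\label{eq:compare}
\|r\|_F\le\frac{LN}{\sqrt\beta}\ \text{ for every }\Omega,\qquad
\E\ip SW\ge\Big(c'-\frac1{2L}-o(1)\Big)N^2 .
\end{equation}

Take two inputs $\Omega,\Omega'$, and write $\Delta W=W-W'$ and so on. Adding the two first-order optimality inequalities gives
\[
\|\Delta W\|_F^2+\beta\ip{\Delta r}{\Delta W}\le L\ip{\Delta S}{\Delta W}.
\]
We claim that $\Delta r\,\Delta\Pi\ge-R'|\Delta r||\Delta S|$ in each entry. By symmetry suppose $\Delta r>0$. Then either $r>0$, and $\Pi$ is the upper end of its interval, or $r'<0$, and $\Pi'$ is the lower end of its interval. Each end moves by at most $R'|\Delta S|$, so $\Delta\Pi\ge-R'|\Delta S|$ in both cases. This proves the claim.

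Since $\Delta W=\Delta r+\Delta\Pi$, we obtain
\[
\|\Delta W\|_F^2+\beta\|\Delta r\|_F^2\le\big(L\|\Delta W\|_F+\beta R'\|\Delta r\|_F\big)\|\Delta S\|_F .
\]
By Cauchy--Schwarz, the left side is at most $(L^2+\beta R'^2)\|\Delta S\|_F^2$. So $W$ is Lipschitz in $\Omega$ uniformly in $N$, and
\begin{equation}\label{eq:lipr}
\|\Delta r\|_F\le\frac{1+R'}\delta\|\Delta\Omega\|_F ,
\end{equation}
with a constant that does not depend on $\beta$. As $\|S\|_F,\|W\|_F\le N$, the function $\ip SW$ is $O(N)$-Lipschitz. By Gaussian concentration, the second bound in \eqref{eq:compare} therefore also holds for $\ip SW$ itself, with high probability.

\paragraph{Controlling the residual.}
For $\kappa>0$ let $\psi$ be the odd function with $\psi'(x)=\min(|x|/\kappa,1)$. Then
\[
|x-\psi(x)|\le\kappa/2,\qquad|\psi(x)-\psi(y)|\le(|x|+|y|)\,|x-y|/\kappa .
\]
Apply $\psi$ entrywise to $r$, and fix $u,v\in\{\pm1\}^N$. By \eqref{eq:compare} and \eqref{eq:lipr}, the function $u^T\psi(r)v$ of $\Omega$ is Lipschitz with constant $\varepsilon_\beta N$, where
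\[
\varepsilon_\beta=\frac{2L(1+R')}{\kappa\,\delta\sqrt\beta}.
\]
It is odd in $\Omega$, so its mean is zero. It thus exceeds $2\varepsilon_\beta N^{3/2}$ with probability at most $e^{-2N}$. A union bound over the $4^N$ pairs gives $\max_{u,v}u^T\psi(r)v\le2\varepsilon_\beta N^{3/2}$ with high probability.

\paragraph{Conclusion.}
Work on these events and on the event $\|A\|\le3\sqrt N$. Let $M$ be feasible in \eqref{eq:mc}. Then $\sum_{ij}|M_{ij}|=\ip AM\le3N^{3/2}\gamma_2(M)$. Using $\Pi=W-\psi(r)-(r-\psi(r))$ and \eqref{eq:groth},
\[
\ip\Pi M\le\big(1+2K_G\varepsilon_\beta+3\kappa/2\big)N^{3/2}\gamma_2(M).
\]
On the other hand, $A_{ij}\Pi_{ij}\ge0$ for all $i,j$, so
\[
\ip\Pi M\ge\sum_{ij}|\Pi_{ij}|\ge\ip S\Pi\ge\Big(c'-\frac1{2L}-\frac L{\sqrt\beta}-o(1)\Big)N^2 .
\]
After $N\to\infty$, let $\beta\to\infty$, then $\kappa\to0$ and $L\to\infty$, and finally $c'\to c_*$. This gives $\mc(A)\ge(c_*-o(1))\sqrt N$ with high probability, and proves Theorem~\ref{thm:margin}. \hfill$\square$

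\section{Proof of Theorem \ref{thm:random}}\label{app:random}

\subsection{A matched pair of small rank}

Let $\vartheta_0=\arccos(-3/16)$ and $\theta^2=2+2\cos\vartheta_0=13/8$. Put
\[
\eta(x)=\sign(x)\sqrt{(x^2-\theta^2)_+}.
\]
The substitutions $x=2\cos(\vartheta/2)$ and $y=x^2$ give
\begin{gather*}
\mu(|x|>\theta)=\frac{\vartheta_0-\sin\vartheta_0}\pi=\rho,\qquad
\eta_1=\frac{(4-\theta^2)^2}{16}=\frac{361}{1024},\\
\int\eta^2d\mu=\frac{\vartheta_0-\sin\vartheta_0\cos\vartheta_0}\pi-\theta^2\rho\in(0.2166,\,0.2168).
\end{gather*}
We also need the identity
\begin{equation}\label{eq:area}
\sum_{k\ge1}(k+1)\eta_k^2=2\eta_1 .
\end{equation}
To prove it, recall that $P_k(2\cos\vartheta)=\sin((k+1)\vartheta)/\sin\vartheta$. So on $[-\pi,\pi]$,
\[
g(\vartheta):=\eta(2\cos(\vartheta/2))\sin(\vartheta/2)=\sum_{n\ge1}\eta_{2n-1}\sin n\vartheta .
\]
Consider
\[
J(w)=\tfrac12(1-w^{-1})\sqrt{1-2w\cos\vartheta_0+w^2}+\tfrac12(w+w^{-1}),
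\]
where the root equals $1$ at $w=0$. The poles cancel, so $J$ is analytic in the unit disc. It is continuous on the closed disc and absolutely continuous on the circle. We have $J(e^{i\vartheta})=\cos\vartheta+ig(\vartheta)$ for $|\vartheta|\le\vartheta_0$, and $J$ is real on the rest of the circle. Hence $\operatorname{Im}J=g$ on the circle, and $J(w)=J(0)+\sum_n\eta_{2n-1}w^n$. The area formula gives
\[
\sum_nn\,\eta_{2n-1}^2=-\frac1\pi\oint\operatorname{Im}J\;d(\operatorname{Re}J)=\frac1\pi\int_{-\vartheta_0}^{\vartheta_0}g(\vartheta)\sin\vartheta\,d\vartheta=\eta_1 ,
\]
which is \eqref{eq:area}. Thus $V'(\eta)=2\eta_1-\int\eta^2d\mu-\eta_1^2$, and
\begin{equation}\label{eq:numbers}
V(\eta)/\eta_1^2<0.745,\qquad V'(\eta)/\eta_1^2<2.94 .
\end{equation}

The function $\eta$ is not Lipschitz, so we replace it by the spectral rule $\tilde\eta=\sign(\eta)(|\eta|-\varepsilon)_+$. We have $|\tilde\eta^{[1]}|\le|\eta^{[1]}|$. Fatou's lemma, along an almost everywhere convergent sequence of partial sums, gives $\iint(\eta^{[1]})^2\le\sum_kk\eta_k^2$. By \eqref{eq:energy}, $\sum_kk\tilde\eta_k^2\le\sum_kk\eta_k^2$. Since $\tilde\eta\to\eta$ uniformly, \eqref{eq:numbers} holds for $\tilde\eta$ when $\varepsilon$ is small.

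Now let $t=\Phi^{-1}(3/4)=0.6744\ldots$ and $f(z)=(z+t)_++\kappa$. For every $\kappa$, the associated rule has $F_1=3/4$ and $U'(F)/F_1^2=1/3$. So the inequality in \eqref{eq:matched} holds. At $\kappa=0$,
\[
\frac{U(F)}{F_1^2}=\frac{\frac34(1+t^2)+t\phi(t)}{9/16}-1<1.322,
\]
and $1.322\cdot0.745<1$. As $U(F)$ is continuous in $\kappa$ and tends to infinity, some $\kappa>0$ makes $(F,\tilde\eta)$ matched.

\subsection{Correcting the remaining signs}

Proposition~\ref{prop:fixed} gives $X=F(\Omega,Z)$ and $M=\lambda\tilde\eta[Y]$, with $A_{ij}X_{ij}\ge\kappa$ for all $i,j$ and $\E\|X-M\|_F^2=o(N^2)$. By (iii), the spectral law of $\hat Y$ converges to $\mu$ in probability. As $\tilde\eta$ vanishes on $[-\theta,\theta]$, the rank of $M$ is at most $(\rho+o(1))N$ with high probability.

Kashin's theorem \cite{Kashin} states that for every $\delta\in(0,1)$ there is $c_\delta>0$ with the following property. For large $N$ there is a subspace $L\subset\R^N$ of dimension at most $\delta N$ such that $\|y\|_1\ge c_\delta\sqrt N|y|$ for all $y\perp L$. By duality, every $v\in\R^N$ satisfies
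\[
\min_{\ell\in L}\|v-\ell\|_\infty=\max\{\ip yv:\ y\perp L,\ \|y\|_1\le1\}\le\frac{|v|}{c_\delta\sqrt N}.
\]
With high probability, all but $o(N)$ rows of $X-M$ have norm less than $c_\delta\kappa\sqrt N$. To each corresponding row of $M$ we can add an element of $L$ so that it differs from the row of $X$ by less than $\kappa$ in every entry. It then has the signs of $A$. Replace the other rows by those of $A$. The resulting matrix has rank at most $(\rho+\delta+o(1))N$, and $\delta$ is arbitrary. \hfill$\square$

\section{Proof of Theorem \ref{thm:all}}\label{app:all}

This appendix is independent of the previous two. The matrix $A$ is now fixed, and $C$ denotes absolute constants. All $o(\cdot)$ terms are uniform in $A$ and in the row index $i$.

\subsection{Reduction to distances from cones}

\begin{lem}\label{lem:cones}
Let $v_1,\dots,v_N$ be a basis of $\R^N$, let $K_i=\{w:A_{ij}\ip{v_j}w\ge0\text{ for all }j\}$, and let $G$ be a standard Gaussian vector in $\R^N$. If $\E\dist(G,K_i)^2\le\Delta$ for all but $q$ rows $i$, then $\srk(A)\le\Delta+q+O(\sqrt{N\log N})$.
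\end{lem}

\begin{proof}
We use \cite[Theorem I]{ALMT} in the following form. A uniformly random subspace of dimension at least $\E\dist(G,K)^2+\sqrt{8N\log(4/p)}$ contains a nonzero point of the closed convex cone $K$ with probability at least $1-p$.

Apply this with $p=1/(2N)$ to the cones $\{w:A_{ij}\ip{v_j}w\ge\varepsilon|w|\text{ for all }j\}$. As $\varepsilon\to0$ they increase to a dense subset of $K_i$, so their mean squared distances converge to that of $K_i$. We obtain one subspace of dimension at most $\Delta+O(\sqrt{N\log N})$ that contains an interior point $w_i$ of $K_i$ for every non-exceptional $i$. The rows $(\ip{w_i}{v_j})_j$ have the required signs, and their rank is at most this dimension. Each exceptional row adds at most one to the rank.
\end{proof}

\subsection{Choice of the basis}

Fix a small constant $\nu>0$, and let $k=\lceil\nu N\rceil$ and $n=N-k$. Let $\alpha_i=(A_{il})_{l\le n}/\sqrt n$, a unit vector. Let $Q$ be the orthogonal projection that removes the top $\lfloor\sqrt N\rfloor$ eigenvectors of $\sum_i\alpha_i\alpha_i^T$. This matrix has trace $N$, so
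\begin{equation}\label{eq:flat}
\Big\|\sum_iQ\alpha_i\alpha_i^TQ\Big\|\le\sqrt N .
\end{equation}

For each column $j>n$, independently, draw standard Gaussian vectors $\xi,\xi'\in\R^n$ and $\epsilon\in\R^N$. Put
\[
T_i=A_{ij}\ip{\alpha_i}{Q\xi},\qquad I=\{i:T_i+\epsilon_i<0\}.
\]
Choose, as a function of $I$, an orthogonal projection $P$ of $\R^n$ whose kernel has dimension $d_0=\lceil N/2+N^{7/8}\rceil$. When $|I|\le d_0$, require the kernel to contain $\alpha_i$ for every $i\in I$. Set
\[
e_j=(Q\xi+P\xi')/\sqrt n .
\]
For $l\le n$, let $v_l$ be the $l$-th coordinate vector of $\R^N$. For $j>n$, let $v_j$ be the $j$-th coordinate vector plus $(e_j,0)$. These vectors form a basis.

We record three properties. First, $\E|I|=N/2$. Conditioning on $\xi$, and using the Gaussian Poincar\'e inequality with \eqref{eq:flat},
\[
\operatorname{Var}|I|\le N+\operatorname{Var}\sum_i\Phi(-T_i)\le N+N^{3/2}.
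\]
Thus $|I|\le d_0$ with probability $1-o(1)$ for each $j$. Second, integrating $\xi'$ first,
\begin{equation}\label{eq:subg}
\E\exp\ip u{e_j}\le\exp(|u|^2/n)\qquad(u\in\R^n).
\end{equation}
In particular $\max_j\|e_j\|_\infty\le C\sqrt{\log n/n}$ with high probability. Third, since $\xi'$ is independent of $(\xi,P)$, Gaussian norm concentration gives
\[
|e_j|^2\to\ell:=2-\frac1{2(1-\nu)}\in[3/2-\nu,\;3/2],
\]
both in $L^1$ and, with high probability, uniformly in $j$. Put $\chi=1+\ell/2\le7/4$.

\subsection{An upper bound on the distance}

Fix a row $i$. After multiplying the $j$-th coordinate by $A_{ij}$ for every $j$, the cone becomes
\[
K_i=\{(x,y)\in\R^n\times\R^k:\ x\ge0,\ Hx+y\ge0\},\qquad H_{jl}=A_{ij}A_{il}(e_j)_l .
\]
Write $G=(g,g')$, let $D$ be the diagonal matrix of the indicators $1\{g_l>0\}$, and put
\[
h=Hg_++g' .
\]
For $B\subset[n]$, let $H_B$ consist of the columns of $H$ in $B$.

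\begin{lem}\label{lem:H}
With high probability, for every nonempty $B\subset[n]$,
\[
\|H_B\|^2\le C\Big(\nu+\frac{|B|}n\log\frac{en}{|B|}\Big),\qquad\text{and}\qquad
\Big\|HDH^T-\frac\ell2I_k\Big\|\le C\sqrt\nu .
\]
\end{lem}

\begin{proof}
We use the standard net and decoupling arguments \cite{Ver}. The rows of $H$ are independent and satisfy \eqref{eq:subg}. So for unit vectors $p,u$ we have $\mathbb P(|p^THu|>s)\le2e^{-ns^2/4}$. A union bound over the sets $B$ and over $1/4$-nets, of sizes $9^k$ and $9^{|B|}$, proves the first claim. In particular $\|H\|\le C$.

The matrix $D$ is independent of $H$. By Hoeffding's inequality and the bound on $\|e_j\|_\infty$, every diagonal entry of $HDH^T$ is $\ell/2+o(1)$. The quadratic form of the off-diagonal part at a unit vector $p$ is four times the average of $\ip{H^Tp_J}{DH^Tp_{J^c}}$ over subsets $J$ of the $k$ rows, where $p_J$ is $p$ restricted to $J$. Condition on $D$ and on the rows in $J$. On the event $|H^Tp_J|\le C$, this inner product is subgaussian with variance proxy $O(1/n)$. A union bound over the $2^k$ subsets and a net of size $9^k$ bounds the off-diagonal part by $C\sqrt\nu$.
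\end{proof}

\begin{lem}\label{lem:dist}
With high probability, if $|h_-|^2\le k$ then
\[
\dist(G,K_i)^2\le|g_-|^2+(1+\varepsilon(\nu))\,|h_-|^2/\chi ,
\]
where $\varepsilon(\nu)\to0$ as $\nu\to0$.
\end{lem}

\begin{proof}
Put $\lambda=h_-/\chi$, $d=H^T\lambda$ and $x=(g+d)_+$. Write $x=g_++Dd+r$. The vector $r$ vanishes outside $B=\{l:|g_l|\le|d_l|\}$, and $|r_l|\le|d_l|$. Since $|d|^2\le C\nu n$, with high probability
\[
|B|\le\#\{l:|g_l|\le\nu^{1/3}\}+\nu^{-2/3}|d|^2\le C\nu^{1/3}n .
\]
By Lemma~\ref{lem:H}, the vectors $d_B$ and
\[
\Gamma:=(HDH^T-\tfrac\ell2I_k)\lambda+Hr
\]
then have norm at most $\varepsilon'(\nu)|\lambda|$, where $\varepsilon'(\nu)\to0$.

Take $y=g'+\lambda-\Gamma$. Then $Hx+y=h+\chi\lambda=h_+\ge0$, so $(x,y)\in K_i$. We have $x_l-g_l=\max(d_l,-g_l)$. On $B$ this is at most $|d_l|$ in absolute value. Off $B$ it equals $d_l$ if $g_l>0$, and $-g_l$ otherwise. Hence
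\begin{align*}
\dist(G,K_i)^2&\le|g_-|^2+\lambda^THDH^T\lambda+|d_B|^2+|\lambda-\Gamma|^2\\
&\le|g_-|^2+(1+\varepsilon(\nu))\,\chi|\lambda|^2 .\qedhere
\end{align*}
\end{proof}

\subsection{The gain from the second step}

\begin{lem}\label{lem:gain}
If $\nu$ is small enough, then $|h_-|^2\le(\chi/2-1/200)\,k$ with high probability.
\end{lem}

\begin{proof}
Let $m=\E z_+=1/\sqrt{2\pi}$, so that $\operatorname{Var}(z_+)=1/2-m^2$. Define
\[
\Psi(u,w)=\E(u+\sqrt w\,z)_-^2,\qquad\text{so that}\quad\partial_w\Psi(u,w)=\Phi(-u/\sqrt w)\in[0,1].
\]
Fix $j>n$, and write $T=T_i$ and $T'=A_{ij}\ip{\alpha_i}{P\xi'}$. The entries of row $j$ of $H$ sum to $T+T'$. Therefore
\[
h_j=m(T+T')+\sum_lH_{jl}\big((g_l)_+-m\big)+g'_j .
\]
Averaging $(h_j)_-^2$ over $g'_j$ gives the function $\Psi(\cdot,1)$, which has bounded third derivative. Lindeberg's replacement then yields
\[
\E[(h_j)_-^2\mid H]=\Psi\big(m(T+T'),\,1+(\tfrac12-m^2)|e_j|^2\big)+O\Big(\sum_l|H_{jl}|^3\Big).
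\]
By \eqref{eq:subg}, the last term has mean $o(1)$. The second argument of $\Psi$ converges in $L^1$ to $w_0=\chi-m^2\ell$.

Given $(\xi,\epsilon)$, the variable $T'$ is centered Gaussian with variance $|P\alpha_i|^2$. Outside an event of probability $o(1)$, this variance is at most $1\{T+\epsilon_i\ge0\}$. Also $T$ is centered Gaussian, with some variance $\tau^2\le1$. Hence
\begin{align*}
\E(h_j)_-^2&\le\E\,\Psi\big(mT,\;w_0+m^2\,1\{T+\epsilon_i\ge0\}\big)+o(1)\\
&=\frac{m^2\tau^2+w_0}2+\int_{w_0}^{w_0+m^2}\mathbb P\big(T+\epsilon_i\ge0,\ mT+\sqrt w\,z<0\big)\,dw+o(1).
\end{align*}
The probability equals $1/4-\arcsin(\varrho)/(2\pi)$, where
\[
\varrho=\frac{m\tau^2}{\sqrt{(1+\tau^2)(w+m^2\tau^2)}}\ge\frac{m\tau^2}2 ,
\]
because $w+m^2\tau^2\le7/4+m^2<2$. Using $\ell\ge3/2-\nu$,
\[
\E(h_j)_-^2\le\frac\chi2+\frac{m^2\nu}2-\frac{m^2}2(1-\tau^2)-\frac{m^3}{4\pi}\tau^2+o(1)
\le\frac\chi2+\frac{m^2\nu}2-\frac{m^3}{4\pi}+o(1).
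\]
Here $m^3/(4\pi)=0.00505\ldots>1/200$.

It remains to show concentration. The variables $\E[(h_j)_-^2\mid H]$ are independent over $j$ and have bounded second moments. So their sum is within $o(N)$ of its mean with high probability. Given $H$ with $\|H\|\le C$, the norm $|h_-|$ is an $O(1)$-Lipschitz function of $G$. So $|h_-|^2$ is within $o(N)$ of its conditional mean with high probability.
\end{proof}

\subsection{Conclusion}

Fix $\nu$ so small that Lemma~\ref{lem:gain} holds and $(1+\varepsilon(\nu))(1/2-1/350)\le1/2-1/400$. With high probability $|g_-|^2=n/2+o(N)$. Lemmas~\ref{lem:dist} and~\ref{lem:gain} therefore show that, for each row $i$, with high probability over the basis and $G$,
\[
\dist(G,K_i)^2\le\frac n2+\Big(\frac12-\frac1{400}\Big)k+o(N)\le\Big(\frac12-\frac\nu{500}\Big)N .
\]
By Markov's inequality there is a basis for which, for all but $o(N)$ rows, the final bound holds with probability at least $1/2$ over $G$. The distance is $1$-Lipschitz in $G$, so for these rows
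\[
\E\dist(G,K_i)^2\le\Big(\frac12-\frac\nu{500}\Big)N+O(\sqrt N).
\]
Lemma~\ref{lem:cones} gives $\srk(A)\le(1/2-\nu/500+o(1))N$, uniformly in $A$. This proves Theorem~\ref{thm:all} with $c=\nu/600$. \hfill$\square$

\end{document}
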